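\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\texttt{MC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\pre}{\operatorname{pred}}
\newcommand{\bb}{\textsc{BalancedBisection}}

\title{The Query Complexity of Multi-Platform Autobidding Markets\\ with and without Return-on-Spend Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bidding queries are needed to bring a multi-platform advertising market to equilibrium. Each of $N$ advertisers has, on each of $m$ platforms, an unknown landscape of at most $n$ bids with diminishing returns. Advertisers take prices as given, and each platform's price is a known nondecreasing function of the total spend on it. Aggarwal, Gupta, Tan and Zhao showed that a lone advertiser needs only polylogarithmically many queries per platform, under both a budget and a return-on-spend (ROS) constraint.

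We show that in a market the two constraints are exponentially far apart. With budgets only, a coordinated deterministic algorithm finds an exact equilibrium using $O(\min\{N,m\}\cdot Nm\log n)$ queries, which is optimal for any fixed number of platforms. With ROS constraints, the query complexity is $\Theta(Nmn)$ as soon as $N$, $m$ and $n$ exceed an absolute constant. Even a randomized algorithm that seeks only inverse-polynomial accuracy must, in the worst case, read a constant fraction of all the landscapes. Given a prediction of the equilibrium bids with error $\eta$, the cost grows logarithmically in $\eta$ under budgets and linearly under ROS constraints. When the landscapes are known and $m$ is unbounded, ROS constraints make equilibrium PPAD-hard to approximate within a small constant.
\end{abstract}

\section{Introduction}

An advertiser who buys from several platforms rarely knows what a bid will cost or return until she tries it. Aggarwal, Gupta, Tan and Zhao~\cite{AGTZ} model this by giving each of $m$ platforms an unknown \emph{landscape} of $n$ bids with diminishing returns, which can be queried one bid at a time. They find the advertiser's optimal strategy, under a global budget and a global return-on-spend (ROS) constraint, with $O(m\log(mn)\log n)$ queries. Almost all of each landscape is never examined.

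That result holds the competition fixed. When every advertiser optimizes, money moves between platforms, prices change, and each solution goes out of date. The authors of~\cite{AGTZ} close by asking how the market behaves when all bidders use their approach. We address the question in their own measure of cost: \emph{can a market of such advertisers reach equilibrium while each of them tries only a few of her bids?}

The answer depends on which constraint the advertisers use. For one advertiser the two constraints play the same role, since each tells her when to stop raising a common marginal cost. In a market, budgets preserve the efficiency of binary search. ROS constraints remove it altogether.

\subsection{Our Results}

The paper~\cite{AGTZ} does not specify how advertisers affect one another, so we must choose a model. We use the interaction of the spending-constraint market~\cite{DV,Vaz}. A bid fixes an advertiser's spend, and its value is divided by the platform's price, a known nondecreasing function of total spend. In equilibrium each of the $N$ advertisers solves the problem of~\cite{AGTZ} at the prevailing prices. An algorithm may query any landscape and sees all the answers.

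Our main result is a tight lower bound for ROS constraints (Theorem~\ref{thm:ros}). For all $N,m,n$ above an absolute constant, every randomized algorithm needs $\Omega(Nmn)$ queries to find an equilibrium to inverse-polynomial accuracy. Reading the entire input is thus optimal up to a constant factor. The bound is unconditional, and it also holds for exact Nash equilibria of advertisers who anticipate their effect on prices (Remark~\ref{rem:nash}). It follows that if all advertisers rerun the algorithm of~\cite{AGTZ} in every round, any rule for updating prices needs $\Omega(n/(\log(mn)\log n))$ rounds in the worst case (Corollary~\ref{cor:dyn}). The construction also proves PPAD-hardness, at constant accuracy, when the landscapes are known and $m$ is unbounded (Theorem~\ref{thm:ppad}).

For budgets alone we give a deterministic algorithm, \bb, that finds an exact equilibrium with $O(d\,Nm\log n)$ queries, where $d=\min\{N,m\}$ (Theorem~\ref{thm:upper}). The average cost per advertiser is $O(m^2\log n)$, however many competitors she has and whatever the numbers in the landscapes. We also show that $\Omega(Nm\log n)$ queries are necessary (Theorem~\ref{thm:easy}). For fixed $m$, therefore, equilibrium costs no more, up to a constant factor, than one best response per advertiser.

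Finally, we consider a prediction of the equilibrium bids whose largest error is $\eta$ (Theorems~\ref{thm:pred} and~\ref{thm:predros}). The table summarizes the bounds. The lower bounds in its second row require $N,m,n$, and where relevant $\eta$, to exceed an absolute constant.

\begin{center}
\begin{tabular}{lll}
\toprule
& No prediction & Prediction with error $\eta$\\
\midrule
Budgets only & $\Omega(Nm\log n)$ and $O(d\,Nm\log n)$ & $O\big(Nm\,(1+d\log(1+\eta))\big)$\\
Budgets and ROS & $\Theta(Nmn)$ & $\Theta\big(Nm\,(1+\eta)\big)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

\paragraph{Multi-platform autobidding.} The landscapes, the query model and the use of a predicted strategy come from~\cite{AGTZ}. Deng et al.~\cite{Deng} study per-platform budgets as a means of meeting global constraints. Huang et al.~\cite{HLYW} study trials with noisy, aggregate feedback. All three papers concern one advertiser.

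\paragraph{Autobidding equilibria.} In second-price auctions, equilibrium is PPAD-hard both with budgets~\cite{CKK} and with ROS constraints~\cite{LT}, and exact ROS equilibrium is FIXP-complete~\cite{HLY}. The dynamics can be periodic or chaotic~\cite{PPSSZ,AGPS}. First-price pacing with budgets is a convex problem~\cite{Con}, and Liu, Shen and Wang~\cite{LSW} study clearing prices for value maximizers with both constraints. With budgets only, our model is a Fisher market with spending-constraint utilities~\cite{DV,Vaz}, extended to general price functions. Its convex program is due to Birnbaum, Devanur and Xiao~\cite{BDX}, following Shmyrev~\cite{Shm}. These works do not bound the number of landscape queries.

\paragraph{Query complexity.} Separable and decomposable convex programs can be solved approximately with few evaluations~\cite{HS,Dong}. Those bounds depend on the accuracy and the numerical scale, whereas ours gives an exact solution and depends on neither. Our exchange argument is of the kind used in proximity theorems~\cite{HS}. The counters in our algorithm follow the covering method of Bar-Yehuda and Even~\cite{BYE}, and play the role of the witness sets of~\cite{BHKR}. The lower bound uses the idea of hiding a path in a planar fixed-point problem~\cite{HPV,CD}, and the idea of sampling nearby points to tolerate rounding failures~\cite{DGP}. What we add is a way to store the path in concave landscapes so that a constant fraction of them must be read, together with a market that reads it.

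\section{Preliminaries}

There are $N$ advertisers and $m$ platforms. A set $E\subseteq[N]\times[m]$ records who is active where. Each pair $e=(i,j)\in E$ has bids $0,1,\dots,n_e$, with $1\le n_e\le n$. Its \emph{landscape} consists of a cost function $c_e$ and a value function $v_e$, both strictly increasing and both zero at bid $0$. As in~\cite{AGTZ}, the marginal cost
\[
\mc_e(\mu)=\frac{c_e(\mu)-c_e(\mu-1)}{v_e(\mu)-v_e(\mu-1)}
\]
is nondecreasing in $\mu$, and fractional bids are defined by linear interpolation. A fractional bid $\mu_e$ corresponds to a \emph{spend} $x_e=c_e(\mu_e)\in[0,C_e]$, where $C_e=c_e(n_e)$. Value is then a concave function $u_e(x_e)$ of spend. We write $X_j=\sum_i x_{ij}$.

Platform $j$ has a continuous nondecreasing \emph{price function} $P_j:[0,\infty)\to(0,\infty)$. It is \emph{proportional} if $P_j(X)=1+X/a_j$ for some $a_j>0$. This describes a fixed inventory divided in proportion to spend, when outside buyers spend $a_j$. At prices $p$, advertiser $i$ solves
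\begin{equation}\label{eq:prog}
\max\ \sum_j \frac{v_{ij}(\mu_{ij})}{p_j}
\quad\text{s.t.}\quad
\sum_j c_{ij}(\mu_{ij})\le B_i,\qquad
\sum_j c_{ij}(\mu_{ij})\le T_i\sum_j \frac{v_{ij}(\mu_{ij})}{p_j}.
\end{equation}
Either constraint may be absent. In a \emph{budget market} nobody has the second, ROS, constraint.

\begin{definition}[Equilibrium]
Positive prices $p$ and fractional bids $\mu$ form a \emph{$\delta$-equilibrium} if each advertiser's bids solve~\eqref{eq:prog} and $|p_j-P_j(X_j)|\le\delta$ for every $j$. An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

Call a market \emph{regular} if every advertiser with an ROS constraint can satisfy it strictly, within her budget, at the highest possible prices $P_j(\sum_i C_{ij})$. Regular markets have equilibria. Indeed, each advertiser's feasible set of spends is convex and varies continuously with the prices. Her optimal spends therefore form a nonempty, convex-valued, upper hemicontinuous correspondence, and Kakutani's theorem applies. All markets in this paper are regular.

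An algorithm knows $E$ and all $n_e,B_i,T_i,P_j$. A \emph{query} to an integer bid $\mu\ge1$ of a pair $e$ returns $c_e(\mu)$, $v_e(\mu)$ and $\mc_e(\mu)$. The algorithm outputs prices and bids. We count its worst-case number of queries and do not charge for computation.

Equilibria are cheap to verify. The answers at $\lfloor\mu_e\rfloor$ and $\lfloor\mu_e\rfloor+1$, where these bids exist, determine $u_e$ near $x_e$. Since local optima of~\eqref{eq:prog} are global, $2|E|$ queries decide whether given prices and bids form a $\delta$-equilibrium.

\paragraph{The learning-augmented framework.} A \emph{prediction} is an integer bid $\hat\mu_e\in\{0,\dots,n_e\}$ for each $e$. Its errors relative to an equilibrium $\mu$ are $\eta_e=|\hat\mu_e-\lfloor\mu_e\rfloor|$ and $\eta=\max_e\eta_e$. The algorithm is not told the errors and must be correct for every prediction.

\section{Characterization of Equilibria in Budget Markets}

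In this section we recall that equilibria of budget markets minimize a convex potential. We then show that a suitable guess at the unknown landscapes indicates where to query next.

Let $y_e^-(x)$ and $y_e^+(x)$ be the marginal costs of $e$ just below and just above the spend $x$. Define
\[
\mathcal X=\Big\{x\in\prod_{e}[0,C_e]:\ \sum_j x_{ij}=\min\Big\{B_i,\sum_j C_{ij}\Big\}\text{ for all }i\Big\},
\]
\[
\Phi(x)=\sum_{e\in E}\int_0^{x_e}\log y_e^+(w)\,dw+\sum_{j}\int_0^{X_j}\log P_j(w)\,dw .
\]
Both integrands are nondecreasing, so $\Phi$ is convex. The following lemma is essentially from~\cite{BDX}.

\begin{lemma}\label{lem:pot}
In a budget market, spends $x$ and prices $p_j=P_j(X_j)$ form an equilibrium if and only if $x$ minimizes $\Phi$ over $\mathcal X$.
\end{lemma}

\begin{proof}
Values increase strictly, so an optimizing advertiser spends as much as she can, and every equilibrium lies in $\mathcal X$. By concavity, her allocation of that total is optimal exactly when no small transfer between two platforms helps. That is,
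\[
p_j\,y_{ij}^-(x_{ij})\le p_k\,y_{ik}^+(x_{ik})\qquad\text{whenever } j\ne k,\ x_{ij}>0,\ x_{ik}<C_{ik}.
\]
After taking logarithms, this says that $\Phi$ has nonnegative derivative along every such transfer. Each feasible direction in $\mathcal X$ is a nonnegative combination of transfers with no cancellation in any coordinate. The directional derivative is additive over such combinations, because the second sum in $\Phi$ is differentiable. The condition is therefore equivalent to minimality.
\end{proof}

Let $x^*$ be the minimizer of $\Phi$ of least Euclidean norm. We call it the \emph{canonical equilibrium}, and write $\mu_e^*$ for the integer part of its bid on $e$.

\subsection{The surrogate market}

Suppose that on every landscape the bids $0$, $1$, $n_e$ and possibly others are known. A \emph{gap} of $e$ is a pair $(\ell,r)$ of consecutive known bids with $r-\ell\ge2$. Its \emph{interior} is the open interval of spends $(c_e(\ell),c_e(r))$. The marginal cost is known on every piece outside the gaps.

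The \emph{surrogate} marginal cost $\tilde y_e$ agrees with the true one on those pieces. In a gap it equals $\mc_e(\ell)$ on the left half of the interior and $\mc_e(r)$ on the right half. It is nondecreasing, so it defines a convex potential $\tilde\Phi$ on $\mathcal X$. Let $\tilde x$ be the minimizer of $\tilde\Phi$ of least norm. Finding it requires no further queries.

If $\tilde x_e$ lies in the interior of a gap $(\ell,r)$, we call that gap \emph{active} and put
\[
t_e=\min\{\tilde x_e-c_e(\ell),\ c_e(r)-\tilde x_e\}>0 .
\]
Otherwise we put $t_e=0$. A gap is \emph{live} if $\ell\le\mu_e^*<r$, or equivalently $c_e(\ell)\le x_e^*<c_e(r)$. Only queries in live gaps advance the search for $\mu^*$. We cannot tell which gaps are live, but they always carry a large share of the weights $t_e$.

\begin{lemma}\label{lem:live}
Let $\mathcal L$ be the set of pairs that have a live active gap, and let $d=\min\{N,m\}$. Then
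\[
\sum_{e\in E}t_e\le 2d\sum_{e\in\mathcal L}t_e .
\]
Moreover, if $\mathcal L$ is empty then $\tilde x=x^*$.
\end{lemma}

\begin{proof}
Put $\Delta=x^*-\tilde x$. Call $e$ \emph{misaligned} if
\[
\Delta_e>0\text{ and }\tilde y_e^+(\tilde x_e)>y_e^-(x_e^*),
\qquad\text{or}\qquad
\Delta_e<0\text{ and }\tilde y_e^-(\tilde x_e)<y_e^+(x_e^*).
\]

We first show that a misaligned pair belongs to $\mathcal L$ and has $|\Delta_e|\le t_e$. In the first case $y_e^-(x_e^*)\ge y_e^+(\tilde x_e)$, so the surrogate exceeds the true marginal cost just above $\tilde x_e$. Hence $\tilde x_e$ lies in the interior of a gap $(\ell,r)$, at or to the right of its midpoint. The inequality $\mc_e(r)>y_e^-(x_e^*)$ then forces $\tilde x_e<x_e^*<c_e(r)=\tilde x_e+t_e$. In the second case the surrogate is less than the true marginal cost just below $\tilde x_e$. Hence $\tilde x_e$ lies in the interior of a gap, at or to the left of its midpoint. The inequality $\mc_e(\ell)<y_e^+(x_e^*)$ then forces $\tilde x_e-t_e=c_e(\ell)\le x_e^*<\tilde x_e$.

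Next consider the graph on the advertisers, the platforms and one extra node. Send flow $\Delta_{ij}$ from $i$ to $j$, and flow $\sum_i\Delta_{ij}$ from $j$ to the extra node. This is a circulation, because $x^*,\tilde x\in\mathcal X$. Decompose it into flows of amounts $\omega_k>0$ around simple cycles, each of which follows the sign of the circulation on every edge. A simple cycle contains at most $2d$ edges of $E$.

We claim that each of these cycles contains a misaligned pair. Suppose one does not, and let $z\in\{0,\pm1\}^E$ be its signed incidence vector on $E$. For small $\tau>0$, both $x^*-\tau z$ and $\tilde x+\tau z$ lie in $\mathcal X$, and
\[
\Phi(x^*-\tau z)+\tilde\Phi(\tilde x+\tau z)\le\Phi(x^*)+\tilde\Phi(\tilde x).
\]
The inequality holds for the terms of each $e$ because $e$ is not misaligned. It holds for the terms of each platform because two arguments of one convex function move toward each other. Thus both new points are again minimizers. The sum of their squared norms has changed by $-2\tau\langle z,\Delta\rangle+2\tau^2\|z\|^2<0$, which contradicts the choice of $x^*$ or of $\tilde x$.

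It follows that
\[
\sum_k\omega_k\le\sum_{e\text{ misaligned}}|\Delta_e|\le\sum_{e\in\mathcal L}t_e .
\]
In particular $\Delta=0$ if $\mathcal L$ is empty. Every $e\notin\mathcal L$ has $t_e\le|\Delta_e|$, and each cycle contains at most $2d-1$ such pairs. Hence $\sum_{e\notin\mathcal L}t_e\le(2d-1)\sum_k\omega_k$, and the lemma follows.
\end{proof}

\section{The Balanced Bisection Algorithm}

The algorithm runs one binary search on each landscape and uses Lemma~\ref{lem:live} to decide which search to advance. Each gap has a counter, which is $0$ when the gap is created.

\medskip
\noindent\textbf{Algorithm} \bb.
\begin{enumerate}
\item Query bids $1$ and $n_e$ of every $e\in E$.
\item Compute the surrogate solution $\tilde x$ and the weights $t_e$. If no gap is active, return the bids with spends $\tilde x$ and the prices $P_j(\sum_i\tilde x_{ij})$.
\item Raise the counters of all active gaps simultaneously, that of $e$ at rate $t_e$, until some counter reaches $1$.
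\item In each gap $(\ell,r)$ whose counter is $1$, query bid $\lfloor(\ell+r)/2\rfloor$. Go to Step 2.
\end{enumerate}

\begin{theorem}\label{thm:upper}
In every budget market, \bb\ finds the canonical equilibrium exactly, using at most $2|E|+2\min\{N,m\}\,|E|\,\lceil\log_2 n\rceil$ queries.
\end{theorem}

\begin{proof}
Each iteration queries a new bid, so the algorithm terminates. At that point $\tilde x=x^*$ by Lemma~\ref{lem:live}. No $\tilde x_e$ lies in the interior of a gap, so the corresponding fractional bids are known.

Let $D_e$ be the number of live gaps ever created on $e$. Their counters receive at most $D_e$ in total. By Lemma~\ref{lem:live}, live gaps receive at least a $1/(2d)$ fraction of every increase in Step 3. All counters together therefore receive at most $2d\sum_e D_e$. Each query in Step 4 destroys a gap whose counter has received $1$, so
\begin{equation}\label{eq:count}
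\text{Step 4 makes at most }\ 2d\sum_{e\in E}D_e\ \text{ queries.}
\end{equation}
The live gaps of $e$ are successive intervals of a binary search for $\mu_e^*$. Hence $D_e\le\lceil\log_2 n\rceil$.
\end{proof}

\section{Lower Bounds on Query Complexity}

We first check that Theorem~\ref{thm:upper} is optimal when $m$ or $N$ is fixed, by adapting the binary-search lower bound of~\cite{AGTZ}. We then turn to ROS constraints.

\begin{theorem}\label{thm:easy}
A randomized algorithm that finds an equilibrium with probability at least $2/3$ in every budget market with proportional prices needs at least $Nm\log_3 n-1$ queries.
\end{theorem}

\begin{proof}
For each $e\in[N]\times[m]$ choose $k_e\in[n]$ independently and uniformly. Let $c_e(\mu)$ equal $\mu$, $n$ or $n+\mu$ according as $\mu<k_e$, $\mu=k_e$ or $\mu>k_e$. Let the marginal cost be $1/2$ up to spend $n$ and $2$ beyond it. Set every budget to $mn$ and every $a_j$ to $2nN$, so that prices lie in $[1,2]$. The only optimal bids are $\mu_e=k_e$. Each query has at most three possible answers, so a deterministic algorithm with $q$ queries succeeds with probability at most $3^q/n^{Nm}$. Averaging over the algorithm's random choices gives the claim.
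\end{proof}

\begin{theorem}\label{thm:ros}
There is an absolute constant $c_0$ with the following property. Let $N,m,n\ge c_0$. A randomized algorithm that finds an $(Nmn)^{-c_0}$-equilibrium with probability at least $2/3$ in every regular market with proportional prices needs $\Omega(Nmn)$ queries.
\end{theorem}

Since $Nmn$ queries reveal the whole market, this bound is tight. The next example shows the effect on which the proof rests.

\begin{example}
An advertiser has ROS target $1$ and no budget. On platform 1 she has one bid, of cost $1$ and value $4$. On platform 2, whose price is $1$, she has one bid, of cost $10$ and value $5$. For $1\le p_1<4$ she buys the first bid in full and uses its surplus to spend $2(4/p_1-1)$ on platform 2. A higher price on platform 1 thus \emph{lowers} her spend on platform 2 and leaves her spend on platform 1 unchanged. She passes a signal in one direction only.
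\end{example}

\subsection{Markets can simulate circuits with lookup tables}

Fix positive integers $n,R,H$. A \emph{circuit} is a finite set of variables. Each variable $z$ has a range $[\underline z,\overline z]$ of positive length, and $\Pi_z$ denotes projection onto that range. Each variable is defined by one gate of the following kinds, and cyclic definitions are allowed.
\begin{itemize}
\item A \emph{linear gate} requires $z=\Pi_z(b+\sum_w\alpha_w w)$. Some coefficient is nonzero, and the coefficient of $z$ itself is nonnegative.
\item A \emph{lookup gate} has an input $w$ with range $[0,n]$, and strictly increasing \emph{shares} $g_{rh}:\{0,\dots,n\}\to\R$ with $g_{rh}(0)=0$, for $r\in[R]$ and $h\in[H]$. Put $g=\sum_{r,h}g_{rh}$. The range of $z$ is $[0,D]$ with $D\ge g(n)$. The gate requires $z=g(\mu)$ if $|w-\mu|\le\frac12-10^{-4}$ for an integer $\mu$. Otherwise it requires nothing.
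\end{itemize}
A \emph{$\tau$-solution} gives each variable a value in its range and meets every requirement within $\tau$. The circuit has \emph{magnitude} $\Lambda\ge2$ if $\Lambda$ bounds all of the following: $n$, $R$ and $H$; the absolute values of the range endpoints, offsets and coefficients; the absolute values of the reciprocals of nonzero coefficients; and every fan-in and fan-out.

\begin{lemma}\label{lem:sim}
Given $0<\tau<1$ and a circuit with $K$ variables and magnitude $\Lambda$, there is a regular market with proportional prices, at most $K(R+2)$ advertisers, at most $K(2H+3)$ platforms, and all $n_e\le n$, such that the prices of every $\delta$-equilibrium decode to a $\tau$-solution. Here $\delta=(\tau/\Lambda)^{O(1)}$, and the decoding does not depend on the shares.
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ hides a fixed polynomial in $\Lambda$. Let $\gamma=(\tau/\Lambda)^c$ for a sufficiently large integer constant $c$, and put $\eps=\gamma^3$ and $\delta=\eps^2$.

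\emph{Mirrors.} For each variable $w$ add a mirror $w^-=-w$, with the negated range. In linear gates, replace each term $\alpha w$ with $\alpha>0$ by $-\alpha w^-$. All nonzero coefficients are now negative, and no linear gate reads its own variable.

\emph{Platforms.} Each variable, including each mirror, has $H$ \emph{signal} platforms with $P(X)=1+X$ and one \emph{drain} with $P(X)=1+\eps^2X$. Each lookup gate also has a \emph{collector} with $P(X)=1+X$. The \emph{level} of a signal platform or collector $j$ is $\lambda_j=(p_j-1)/\eps$. We decode a variable as $z=\Pi_z(\underline z+\lambda_j)$, where $j$ is its first signal platform.

\emph{Relays.} Each variable $z$ has one advertiser, its \emph{relay}, with ROS target $1$ and no budget. She is specified by a nonempty set $A$ of input platforms, weights $\alpha_a>0$ and an offset $\beta$. For a linear gate $z=\Pi_z(b-\sum_w\alpha_w w)$, the inputs are the first signal platforms of the variables $w$, the weights are the $\alpha_w$, and $\beta=b-\underline z-\sum_w\alpha_w\underline w$. For a lookup gate, the only input is its collector, with weight $1/\gamma$, and $\beta=2RD$. In both cases write $D=\overline z-\underline z$. The relay has a single nonzero bid on each of the following platforms.
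\begin{center}
\begin{tabular}{lll}
\toprule
Platform & Cost & Value\\
\midrule
each input $a\in A$ & $\eps^2$ & $H\alpha_a/2$\\
the drain of $z$ & $C=2H\big(\sum_a\alpha_a-\eps\beta\big)$ & $3C/4$\\
each signal platform of $z$ & $\eps D$ & $\eps D/2$\\
\bottomrule
\end{tabular}
\end{center}
Note that $0<C=O(1/\gamma)$.

\emph{Readers.} A lookup gate with input $w$ has $R$ further advertisers, its \emph{readers}. Each has budget $B=2\gamma\eps D$ and no ROS constraint. On the collector, each has one bid whose cost and value are both $2B$. On the $h$-th signal platform of $w^-$, reader $r$ has $n$ bids with
\begin{equation}\label{eq:reader}
c(\mu)=\gamma\eps\,g_{rh}(\mu),\qquad
\frac1{\mc(\mu)}=\rho_\mu:=1+\eps\Big(n-\mu+\frac12\Big).
\end{equation}
These are the only data in the market that depend on the shares.

Whatever the bids, each drain has price $1+O(\eps^2/\gamma)$ and each other platform has price $1+O(\eps)$. A relay that buys only her inputs satisfies her constraint strictly, so the market is regular. Now fix a $\delta$-equilibrium.

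\emph{Behavior of a relay.} Her \emph{surplus} is her value minus her cost, and it must be nonnegative. Optimality gives four facts.
\begin{enumerate}
\item[(i)] She buys her inputs in full, since they raise both value and surplus.
\item[(ii)] She spends on the signal platforms of $z$ only if she buys the drain in full, since the drain returns more per unit of spend.
\item[(iii)] If her surplus is positive, she buys every bid in full.
\item[(iv)] If she spends more on signal platform $j$ of $z$ than on another such platform $j'$, then $p_j\le p_{j'}$.
\end{enumerate}
All other advertisers together spend $O(\gamma\eps)$ on each signal platform of $z$. By (iv), her spends on these platforms therefore differ by $O(\gamma\eps)$. If their average is $\eps s$, each of these platforms has level $s+O(\gamma)$.

Put $Y=\beta-\sum_a\alpha_a\lambda_a$. With the inputs and the drain bought in full, her surplus at prices $p$ is
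\begin{equation}\label{eq:surplus}
\frac H2\sum_a\alpha_a(1-\eps\lambda_a)-\frac C4-\frac{\eps Hs}{2}+O(\eps^2/\gamma^2)
=\frac{\eps H}{2}\big(Y-s+O(\gamma)\big).
\end{equation}
Suppose the drain is not bought in full. Then $s=0$ by (ii), and her actual surplus is zero by (iii). It exceeds~\eqref{eq:surplus}, because the drain loses money, so $Y\le O(\gamma)$. Suppose instead that the drain is bought in full. Then $s\le Y+O(\gamma)$, and by (iii) either $s=D$ or $s=Y+O(\gamma)$. In all cases, every signal platform of $z$ has level
\begin{equation}\label{eq:relay}
\Pi_{[0,D]}(Y)+O(\gamma).
\end{equation}
Thus the mirrors, and hence all the original linear gates, are satisfied within $O(\gamma)$.

\emph{Behavior of a reader.} She exhausts her budget. Her landscapes~\eqref{eq:reader} can absorb at most $B/2$ of it, so her bid on the collector is strictly fractional. The collector has price $1+O(\gamma\eps)$. By~\eqref{eq:relay}, each signal platform $j$ of $w^-$ has level $n-w+O(\gamma)$. Per unit of spend, piece $\mu$ on $j$ therefore returns more than the collector by
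\begin{equation}\label{eq:compare}
\frac{\rho_\mu}{p_j}-1+O(\gamma\eps)=\eps\Big(w-\mu+\frac12+O(\gamma)\Big).
\end{equation}
If $|w-\mu_0|\le\frac12-10^{-4}$, this is positive for $\mu\le\mu_0$ and negative for $\mu>\mu_0$. Every reader then bids exactly $\mu_0$ on all $H$ platforms and spends the remainder on the collector. The collector's level is $2\gamma RD-\gamma g(\mu_0)+O(\eps)$. The relay of the gate thus has $Y=g(\mu_0)+O(\gamma)$, and~\eqref{eq:relay} shows that the lookup gate is satisfied within $O(\gamma)$. By the choice of $\gamma$, all these errors are at most $\tau$.
\end{proof}

\begin{remark}[Advertisers who anticipate prices]\label{rem:nash}
Suppose each advertiser accounts for her own effect on $P_j(X_j)$, so that her marginal value on $j$ is $(u'P_j-uP_j')/P_j^2$. In the market above, the numerator is positive and nonincreasing in her spend. Her problem is still concave, and a pure Nash equilibrium exists by the same fixed-point argument.

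The proof used optimality only against small additions and transfers of money. The new term $-uP_j'/P_j^2$ changes a relay's marginal values by a factor $1+O(\gamma)$, which preserves (i)--(iii). On a signal platform of $z$ her marginal value becomes $\frac12(1/p-x/p^2)$. This decreases in both the price $p$ and her spend $x$, which preserves (iv). For a reader the new term is $O(\gamma\eps)$, which is absorbed in~\eqref{eq:compare}. So the prices of every pure Nash equilibrium also decode to a $\tau$-solution, and the proof of Theorem~\ref{thm:ros} applies unchanged to finding one.
\end{remark}

\subsection{A circuit of constant size that finds the end of a path}

Let $L=\lfloor n/2\rfloor-1\ge2$. Consider a directed path that starts at $1$, visits every vertex of $[L]$ once, and ends at $\ell^*$. Write $\suc$ and $\pre$ for its successor and predecessor functions, with the conventions
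\[
\suc(\ell^*)=\ell^*,\qquad \pre(1)=0,\qquad \suc(L+1)=\pre(L+1)=L+1 .
\]
Assign to each $\ell\in[L+1]$ a \emph{holder} in $[R]\times[H]$. We store $\suc$ in the shares $g_{rh}(\mu)=2n\mu+f_{rh}(\mu)$, where
\begin{equation}\label{eq:shares}
f_{rh}(2\ell-1)=-\suc(\ell),\qquad f_{rh}(2\ell)=\suc(\ell)\qquad\text{if $(r,h)$ holds $\ell$,}
\end{equation}
and all other entries of $f_{rh}$ are zero. These shares are strictly increasing, and $\suc(\ell)=g(2\ell)-4nRH\ell$. We store $\pre$ in the same way, with the same holders.

\begin{lemma}\label{lem:path}
There is a circuit with an absolute constant number of variables and magnitude $(nRH)^{O(1)}$, with a variable $z_1$ such that $\lfloor z_1\rfloor=\ell^*$ in every $\tau$-solution, for some $\tau=(nRH)^{-O(1)}$. The circuit depends on the path and the holders only through lookup gates with the shares just defined.
\end{lemma}

\begin{proof}
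\emph{A planar flow.} Draw each arc $u\to w$ as a wire from $(u,u)$ to $(w,u)$ and on to $(w,w)$. Write $[\cdot]$ for an indicator. For $a,b\in[L+1]$ and $x\in\Z+\frac12$, the net rightward flow in row $b$ at abscissa $x$, and the net upward flow in column $a$ at height $x$, are
\[
F^{\rightarrow}(x,b)=[b<x]-[\suc(b)<x],\qquad
F^{\uparrow}(a,x)=[\pre(a)<x]-[a<x].
\]
For the unit square centered at $(a,b)$, name the flows across its west, east, south and north sides
\[
F_W=F^{\rightarrow}(a-\tfrac12,b),\quad F_E=F^{\rightarrow}(a+\tfrac12,b),\quad
F_S=F^{\uparrow}(a,b-\tfrac12),\quad F_N=F^{\uparrow}(a,b+\tfrac12).
\]
Then
\begin{equation}\label{eq:div}
F_E-F_W+F_N-F_S=[\pre(a)=b]-[\suc(b)=a],
\end{equation}
which is zero unless $a=b=\ell^*$.

\emph{An angle.} At the point of this square with local coordinates $(\xi,\zeta)\in[0,1]^2$, define
\begin{equation}\label{eq:theta}
\theta=F_S\,\xi-F_W\,\zeta+(F_N-F_S)\min\{\xi,\zeta\}\pmod 1 .
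\end{equation}
On the south, north and west sides this equals $F_S\xi$, $F_N\xi$ and $-F_W\zeta$ modulo $1$. On the east side it equals $-F_E\zeta$ modulo $1$ whenever~\eqref{eq:div} vanishes. So neighboring squares agree, except on the east side of the square $(\ell^*,\ell^*)$. On each side of the vertical line at abscissa $\ell^*+\frac12$, the map $\theta$ into $\R/\Z$ is therefore well defined and $4$-Lipschitz in the maximum norm. Crossings of wires need no special treatment.

On the rectangle $Q=[1,L+1]\times[\frac12,L+1]$, formula~\eqref{eq:theta} gives the following boundary values.
\begin{enumerate}
\item[(a)] $\theta=0$ at distance less than $\frac12$ from the top edge or the right edge.
\item[(b)] $\theta\in[0,\frac12]$ on the left edge, and $\theta\in[\frac12,1]$ on the bottom edge.
\item[(c)] $\theta=\frac12$ at the corner $(1,\frac12)$.
\end{enumerate}
Indeed, $\theta=\xi-\min\{\xi,\zeta\}$ in the square $(1,1)$, and $\theta=0$ on the rest of the left and bottom edges.

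Let $\phi:\R/\Z\to\R^2$ traverse the boundary of $[-1,1]^2$ at constant speed, with
\[
\phi(0)=(-1,-1),\quad\phi(\tfrac14)=(1,-1),\quad\phi(\tfrac12)=(1,1),\quad\phi(\tfrac34)=(-1,1).
\]
It is $8$-Lipschitz.

\emph{The circuit.} The variables $z=(z_1,z_2)$ range over $Q$. Form the five sample points $z+k(1,1)/1000$ for $k=0,\dots,4$. Call a sample \emph{good} if both of its coordinates are at distance at least $1/4000$ from $\Z+\frac12$. Each coordinate spoils at most one sample, so at least three are good.

At a good sample, a constant number of gates evaluate $\phi(\theta)$, as follows.
\begin{itemize}
\item Lookups with shares $\mu/(RH)$ round the coordinates to $a$ and $b$. Linear gates then give $\xi$ and $\zeta$.
\item Lookups at $2a$ and $2b$, with output range $[0,3n^2RH]$, followed by linear gates, give $\pre(a)$ and $\suc(b)$.
\item For $u\in\Z$ and $x\in\Z+\frac12$ we have $[u<x]=\Pi_{[0,1]}(x-u+\frac12)$. The product of a bit $u$ and a number $x\in[0,1]$ is $\Pi_{[0,1]}(x+u-1)$. Also $\min\{\xi,\zeta\}=\xi-\Pi_{[0,1]}(\xi-\zeta)$. These identities give the real number in~\eqref{eq:theta}, which lies in $[-4,4]$.
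\item On $[-4,4]$, each coordinate of $\phi$ is piecewise linear with a constant number of pieces. It is therefore an affine combination of a constant number of linear gates.
\end{itemize}
Let $G$ be the coordinatewise median of the five results, computed by minima and maxima. Close the cycle with the gates $z_1=\Pi_{z_1}(z_1+G_1)$ and $z_2=\Pi_{z_2}(z_2+G_2)$.

The computation from $z$ to $G$ has constant depth and polynomially bounded coefficients. For a small enough inverse polynomial $\tau\le10^{-5}$, all lookups at good samples thus have valid inputs, and the total error in evaluating $\phi(\theta)$ there and taking the median is below $1/10$.

\emph{Solutions.} Suppose that $\lfloor z_1\rfloor\ne\ell^*$ in a $\tau$-solution. Then all the samples lie on the same side of the exceptional line as $z$. The median of five numbers lies between the smallest and the largest of any three of them, so
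\[
\|G-\phi(\theta(z))\|_\infty\le 32\cdot\tfrac{4}{1000}+\tfrac1{10}<\tfrac14 .
\]
Hence, if a coordinate of $\phi(\theta(z))$ is at least $\frac12$, the same coordinate of $z$ is within $\tau$ of its upper bound. If it is at most $-\frac12$, that coordinate of $z$ is within $\tau$ of its lower bound.

Some coordinate of $\phi(\theta(z))$ is $\pm1$. It cannot be $+1$, since (a) would then give $\theta(z)=0$. If the first coordinate is $-1$, then $\theta(z)\in[\frac34,1]$ and $z$ is within $\tau$ of the left edge. If the second is $-1$, then $\theta(z)\in[0,\frac14]$ and $z$ is within $\tau$ of the bottom edge. In either case (b) forces $\theta(z)$ to lie within $4\tau$ of $0$ in $\R/\Z$. Both coordinates of $\phi(\theta(z))$ are then at most $-\frac12$, so $z$ is within $\tau$ of the corner $(1,\frac12)$. This contradicts (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ros} and consequences}

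\begin{proof}[Proof of Theorem~\ref{thm:ros}]
Apply Lemma~\ref{lem:sim} to the circuit of Lemma~\ref{lem:path}. The number of variables is constant, so we can choose $R=\Omega(N)$ and $H=\Omega(m)$ and pad the market with idle advertisers and platforms. For large $c_0$ we have $L\ge200$, and the prices of every $(Nmn)^{-c_0}$-equilibrium determine $\ell^*$. Choose the path and all holders independently and uniformly, and put $W=RH$. It suffices to show that a deterministic algorithm with $q\le WL/100$ queries finds $\ell^*$ with probability at most $1/2$.

Only the landscapes that store $\suc$ or $\pre$ depend on the random choices. Summation by parts in~\eqref{eq:reader} gives
\[
v(\mu)=\gamma\eps\Big(\rho_\mu\,g_{rh}(\mu)+\eps\sum_{k<\mu}g_{rh}(k)\Big),
\]
and the two entries of each earlier vertex cancel by~\eqref{eq:shares}. The answer to a query at $(r,h,\mu)$ thus depends only on whether $(r,h)$ holds $\ell=\lceil\mu/2\rceil$ and, if it does, on $\suc(\ell)$ and $\pre(\ell)$. Call such a query a \emph{probe} of $\ell$. Queries with $\ell>L$ say nothing about the path and can be ignored.

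Say that $\ell$ is \emph{opened} when a probe hits its holder, or when it has received at least $W/2$ probes. At that moment we reveal its holder, $\suc(\ell)$ and $\pre(\ell)$, which only helps the algorithm. At most $2q/W$ vertices receive $W/2$ probes. A probe of an unopened vertex hits its holder with conditional probability at most $2/W$. The expected number of opened vertices is thus at most $4q/W\le L/25$. By Markov's inequality, more than $L/8$ are opened with probability at most $0.32$.

Condition on a history in which $k\le L/8$ vertices have been opened, none of them $\ell^*$. The holders are independent of the path, so the path is uniform among those that contain the revealed arcs. These arcs divide $[L]$ into at least $L-2k$ fragments. The fragment of vertex $1$ comes first, and the others follow in uniformly random order. Any given vertex is therefore $\ell^*$ with conditional probability at most $1/(3L/4-1)$. Apply this to each of the first $\lfloor L/8\rfloor$ openings and to the final guess. The total success probability is at most
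\[
0.32+\frac{L/8+1}{3L/4-1}\le\frac12 .
\]
Since $WL=\Omega(Nmn)$, the theorem follows.
\end{proof}

The theorem limits all market dynamics that learn by probing, however much information the participants share.

\begin{corollary}\label{cor:dyn}
Let $N,m,n\ge c_0$. Consider a process in which each advertiser makes $O(m\log(mn)\log n)$ queries per round, as in one run of the algorithm of~\cite{AGTZ}. Prices and bids may be updated by any randomized rule based on the history. If, in every regular market with proportional prices, the process visits an $(Nmn)^{-c_0}$-equilibrium within $T$ rounds with probability at least $2/3$, then $T=\Omega(n/(\log(mn)\log n))$.
\end{corollary}

\begin{proof}
After each round, use $2|E|$ further queries to test the current prices and bids. These queries also reveal all realized costs and values. Stopping at the first success gives an algorithm with $O(TNm\log(mn)\log n)$ queries, to which Theorem~\ref{thm:ros} applies.
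\end{proof}

Without lookup gates, the same simulation gives computational hardness. This contrasts with the convex program of Lemma~\ref{lem:pot}.

\begin{theorem}\label{thm:ppad}
For some constant $\delta>0$, it is PPAD-hard to find a $\delta$-equilibrium of an explicitly given regular market with proportional prices, when $N$ and $m$ are part of the input. This holds even if each advertiser has only an ROS constraint, is active on at most four platforms, and has one nonzero bid on each.
\end{theorem}

\begin{proof}
In \textsc{Pure-Circuit}, each node is the output of one gate and must be assigned $0$, $1$ or $\bot$. The nodes of a gate are distinct. A NOT gate must negate an input in $\{0,1\}$. A NOR gate must output $1$ if both inputs are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$. The problem is PPAD-hard even when each node is the input of exactly one gate~\cite[Corollary~2.3]{DFHM}.

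Give each node the range $[0,1]$, and let $\Pi$ be projection onto it. Implement NOT by $\Pi(2-3u)$, NOR by $\Pi(2-3u-3w)$, and the outputs of PURIFY by $\Pi(3u-\frac12)$ and $\Pi(3u-\frac32)$. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $\bot$. Every $0.1$-solution then solves the instance. With $n=R=H=1$ the magnitude is constant, so Lemma~\ref{lem:sim} gives a constant $\delta$. The market can be built in polynomial time, and its advertisers are relays with at most two inputs.
\end{proof}

\section{Learning-Augmented Algorithms}

In this section we show that a prediction replaces $n$ by the error $\eta$ on both sides of the separation.

For budget markets we change \bb\ in two places. Step 1 also queries $\hat\mu_e$ and $\hat\mu_e+1$, where these are positive bids of $e$. Every gap $(\ell,r)$ then lies on one side of the prediction. Define its \emph{offset} to be $k=\ell-\hat\mu_e$ if it lies to the right, and $k=\hat\mu_e+1-r$ if it lies to the left. Step 4 now queries the bid at distance $\min\{k,\lfloor(r-\ell)/2\rfloor\}$ from the endpoint nearer to the prediction.

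\begin{theorem}\label{thm:pred}
In every budget market and for every prediction, the modified algorithm finds the canonical equilibrium using at most
\[
4|E|+8\min\{N,m\}\sum_{e\in E}\log_2(1+\eta_e)
\]
queries, where the errors $\eta_e$ are measured against that equilibrium.
\end{theorem}

\begin{proof}
Correctness and~\eqref{eq:count} do not depend on where gaps are split. It remains to show that $D_e\le4\log_2(1+\eta_e)$. If $\eta_e=0$, no gap of $e$ is live after Step 1. Otherwise every live gap has offset $1\le k\le\eta_e$.

When a live gap of width greater than $2k$ is split, the part that contains $\mu_e^*$ has either offset $2k$ or width $k$. Once the width is at most $2k$, it stays so, and all later splits are bisections. There are thus at most $1+\log_2\eta_e$ live gaps of width greater than $2k$, followed by at most $\lceil\log_2(2\eta_e)\rceil$ others. Hence $D_e\le3+2\log_2\eta_e\le4\log_2(1+\eta_e)$.
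\end{proof}

In particular, the algorithm uses at most $4|E|$ queries when the prediction is correct. It stays within a constant factor of the bound in Theorem~\ref{thm:upper} when the prediction is arbitrary.

\begin{theorem}\label{thm:predros}
In regular markets, an equilibrium can be found with $2|E|(\eta+1)$ queries whenever the prediction has error at most $\eta$ relative to some equilibrium, without knowledge of $\eta$. If $N,m\ge c_0$ and $c_0\le\eta\le n$, every randomized algorithm with success probability at least $2/3$ needs $\Omega(Nm\eta)$ queries on such inputs.
\end{theorem}

\begin{proof}
For $k=0,1,2,\dots$, query all bids from $\hat\mu_e-k$ to $\hat\mu_e+k+1$ on every landscape. Stop when the answers verify some equilibrium. Verification needs only the two bids $\lfloor\mu_e\rfloor$ and $\lfloor\mu_e\rfloor+1$, so this happens by $k=\eta$. For the lower bound, use the markets of Theorem~\ref{thm:ros} with $\eta$ in place of $n$, and predict bid $0$ everywhere.
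\end{proof}

\section{Conclusion}

We studied the cost of equilibrium among price-taking advertisers who learn their landscapes by queries. Under budgets the cost remains logarithmic in the number of bids, as it is for one advertiser. Under ROS constraints it is linear in the size of all the landscapes, although each best response remains cheap and an equilibrium can be verified with two queries per landscape.

Several questions remain. Our bounds for budget markets differ by a factor of $\min\{N,m\}$. The algorithm for those markets needs a coordinator, and we have not extended it to advertisers who anticipate prices. The ROS lower bound uses inverse-polynomial accuracy and a large constant number of platforms, and we do not know the smallest number of platforms for which it holds.

\end{document}
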